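# The Average Response Time of Deterministic Dynamic Execution on Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic Dynamic Execution (DDE) removes timing anomalies by fixing the processor type of every task and the order in which tasks start. One simulation gives its worst-case response time (WCRT). Its average response time, which is the reason to prefer it to a static timetable, has only been measured on small random graphs.

This paper analyzes that average for independent execution times. On every task graph, when processors are ample, the average under the best order lies between Λ/2 and Λ. Here Λ is the expected critical-path length under the *worst possible correlation* of the execution times, and both constants are tight. With limited processors, the upper bound grows by the average loads. For explicitly given finite distributions, this yields a polynomial-time algorithm whose constraints are within a factor 3 of the best ones on identical processors, and within τ + O(log τ) on τ processor types. For k parallel chains of equal length with i.i.d. execution times and one processor per chain, round robin is an optimal order. If the chains are long and the times are uniform on [(1−β)w, w], it saves only a fraction (1+o(1))√(β/k) of the WCRT as k grows. Work-conserving scheduling has the same WCRT and saves β/2 − o(1).

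## I. Introduction

A non-preemptive dynamic scheduler can finish later when a task runs faster [2]. Because of such timing anomalies, simulating every task at its worst-case execution time (WCET) does not bound the response time. Zhu et al. [1] solve this problem for heterogeneous systems with DDE. Their two constraints fix a processor type for each task and a total start order. They report that the constraints raise the average response time by only 4.2% on random graphs with at most 40 tasks.

A static timetable is also free of anomalies. The advantage of DDE is that it can use the time left over when tasks finish early. This raises a question: **how much of that time can a fixed start order recover, and which order recovers the most?**

There are two difficulties. First, a lower bound must cover all legal orders, including those designed with full knowledge of the distributions. Second, the usual estimate, which replaces each execution time by its mean, can be wrong by an unbounded factor for DDE.

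We show that the right estimate is a classical quantity from project planning, the bound of Meilijson and Nádas [3] for arbitrarily correlated durations. A fixed order lets the delay of one task propagate to unrelated tasks. As a result, independent delays accumulate, up to a factor of two, as if an adversary had placed them on one path.

The contributions, all for independent execution times, are as follows.

- **Bounds for every task graph.** We bound the best achievable average from both sides. The bounds differ by a tight factor of two when processors are ample (Theorem 1).
- **An optimal order.** With i.i.d. times, no order on a graph of width k beats round robin on k balanced chains with the same number of tasks and ample processors (Theorem 2).
- **A square-root law.** With uniform times, if k disjoint chains each have WCET length equal to the WCRT, DDE recovers at most a fraction √(2/k) of it. For long identical chains we find the exact asymptotic constant (Theorem 3).
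- **A method for deriving constraints.** For finite distributions, it has a proven guarantee against the best possible DDE constraints (Theorem 4).

## II. Preliminary & Motivation

### A. Heterogeneous System and Task Model

The platform has τ processor types. Type $s$ has $m_s$ identical instances, and $m=\sum_s m_s$. The application is a directed acyclic graph (DAG) $G$ with $n$ non-preemptive tasks. On each eligible type $s$, task $v$ has a random execution time $X_{v,s}\ge0$ with finite mean. The times of different tasks are independent.

An *allocation* gives each task one eligible type. It is fixed until Section VI, and $X_v$ denotes the resulting execution time. The *load* of type $s$ is
$$W_s(X)=\frac1{m_s}\sum_{v\text{ allocated to }s}X_v,\qquad \bar W_s=\mathbb E\,W_s(X).$$

For weights $z\ge 0$ on the tasks, $L(z)$ is the largest weight of a path in $G$. A *chain* is a set of tasks totally ordered by precedence. An *antichain* is a set of pairwise unrelated tasks, and the *width* of $G$ is the size of its largest antichain. The platform is *ample* if, for every $s$, each antichain contains at most $m_s$ tasks allocated to $s$.

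### B. Deterministic Dynamic Execution

An *order* $O$ is a topological order of $G$. We identify tasks with their positions $1,\dots,n$ in it. DDE starts task $j$ at the first time $S_j\ge S_{j-1}$ at which its predecessors have finished and an instance of its type is free, where $S_0=0$. The response time is
$$R_O(X)=\max_j\,(S_j+X_j).$$
If the tasks have WCETs $w_v$, the WCRT is $R_O(w)$ [1].

### C. Motivation

Let $G_{k,\ell}$ consist of $k$ disjoint paths of $\ell$ tasks each. Each path is allocated to one type and has one instance available for it. The *round-robin* order lists the first tasks of paths $1,\dots,k$, then their second tasks, and so on.

Suppose each task takes time 1 with probability $1/k$ and time 0 otherwise. A work-conserving scheduler, which never keeps a ready task from a free instance, lets the paths run separately. For large $\ell$ it needs time about $\ell/k$.

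Under round robin, a slow task blocks its successor, which blocks everything later in the order. We will see that DDE needs time at least $\ell/2$ on average, under this or any other order.

## III. System Modeling

Let $r(i)$ be the first position occupied by a successor of task $i$, with $r(i)=n+1$ if there is none. The *window* of $i$ is
$$I_i=\{i,i+1,\dots,r(i)-1\}.$$
No task after this window can start before $i$ finishes.

A *packing* is a set of tasks with pairwise disjoint windows. Every chain is a packing, because $r(i)\le j$ whenever $j$ is a descendant of $i$. Define
$$M_O(X)=\max_{A\text{ a packing}}\ \sum_{i\in A}X_i .$$

The proofs of all lemmas are in the Appendix.

**Lemma 1 (Window Model).** For every order and every vector of execution times,
$$M_O(X)\le R_O(X)\le M_O(X)+\sum_sW_s(X).$$
On an ample platform, $R_O(X)=M_O(X)$.

For i.i.d. times, let $M_{n,k}$ be the largest value of $\sum_{i\in A}X_i$ over sets $A\subseteq\{1,\dots,n\}$ whose elements differ pairwise by at least $k$. Then
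$$M_{j,k}=\max\{M_{j-1,k},\,M_{j-k,k}+X_j\},\qquad M_{j,k}=0\ \text{ for } j\le0. \tag{1}$$
By Lemma 1, round robin on $G_{k,\ell}$ has response time $M_{k\ell,k}$.

## IV. Definition of the Correlated Length

Let $F_v^{-1}$ be the quantile function of $X_v$. For $0\le x\le1$, put
$$\varphi_v(x)=\int_{1-x}^1F_v^{-1}(u)\,du=\inf_{z\ge0}\big\{xz+\mathbb E(X_v-z)^+\big\}.$$
For $x>0$, the ratio $C_v(x)=\varphi_v(x)/x$ is the mean of the slowest fraction $x$ of the executions of $v$. It is nonincreasing in $x$. Let $\mathcal P$ be the convex hull of the indicator vectors of paths in $G$.

**Definition 1 (Correlated Length).**
$$\Lambda=\min_{z\ge0}\Big\{L(z)+\sum_v\mathbb E(X_v-z_v)^+\Big\}=\max_{x\in\mathcal P}\sum_v\varphi_v(x_v). \tag{2}$$

The two expressions agree by the minimax theorem. Indeed, the function $\sum_v\big(x_vz_v+\mathbb E(X_v-z_v)^+\big)$ is continuous, convex in $z$, and linear in $x$ on the compact convex set $\mathcal P$. The minimum is attained because $L(z)\ge\max_vz_v$.

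Meilijson and Nádas [3] proved that $\Lambda$ is the maximum of $\mathbb E\,L(Y)$ over all random vectors $Y$ with the same marginals as $X$. This explains the name, but the proofs below use only (2).

## V. Bounds & Proofs of the Average Response Time

### A. Arbitrary Task Graphs

The minimum in (2) supplies a good order, and the maximum supplies a lower bound for every order.

Given *budgets* $z\ge0$, let $e_v(z)$ be the largest $z$-weight of a path ending at $v$, not counting $v$ itself. The order $O(z)$ sorts the tasks by $e_v(z)$ and breaks ties topologically.

**Lemma 2 (Budget Order).** $O(z)$ is a legal order, and for every $X$,
$$M_{O(z)}(X)\le L(z)+\sum_v(X_v-z_v)^+ .$$

The next lemma is a version of a known online selection argument [5], [6].

**Lemma 3 (Selection).** Fix an order and a vector $x\ge0$ with $\sum_{i:\,t\in I_i}x_i\le1$ at every position $t$. For $0<\gamma\le1$,
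$$\mathbb E\,M_O(X)\ge\sum_{i:\,x_i>0}\gamma x_i\,C_i\!\left(\frac{\gamma x_i}{1-\gamma+\gamma x_i}\right).$$
In particular, $\mathbb E\,M_O(X)\ge\frac12\sum_i\varphi_i(x_i)$.

**Theorem 1.** For every DAG with a fixed allocation and independent execution times,
$$\max\Big\{\frac\Lambda2,\ \max_s\bar W_s\Big\}\le\min_O\mathbb E\,R_O\le\Lambda+\sum_s\bar W_s .$$
On an ample platform,
$$\frac\Lambda2\le\min_O\mathbb E\,R_O\le\Lambda ,$$
and neither of these two constants can be improved.

*Proof.* Paths are packings under every order, so every $x\in\mathcal P$ satisfies the hypothesis of Lemma 3. Taking the maximizer in (2) and applying Lemma 1 gives $\mathbb E\,R_O\ge\Lambda/2$. Also, $R_O(X)\ge W_s(X)$ for every $s$.

For the upper bounds, take the minimizer $z$ in (2) and apply Lemmas 1 and 2 to $O(z)$.

A single task attains the constant 1. For the constant 1/2, use the example of Section II-C. The choices $x\equiv1/k$ and $z\equiv0$ in (2) show that $\Lambda=\ell$.

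In that example, $M_{n,k}$ is attained by repeatedly taking the first task of length 1 that lies at least $k$ positions after the last one taken. The gaps between chosen tasks are i.i.d. with mean $(k-1)+k$. The renewal theorem gives
$$\lim_{\ell\to\infty}\frac{\mathbb E\,M_{k\ell,k}}{\Lambda}=\frac{k}{2k-1},$$
which tends to 1/2 as $k$ grows. ∎

One consequence is favorable to DDE: an average measured with independent times cannot be far too optimistic.

**Corollary 1.** Fix any order, and let $Y$ have the same marginals as $X$ with arbitrary dependence. Then $\mathbb E\,R_O(Y)\le(\tau+2)\,\mathbb E\,R_O(X)$. On an ample platform, the factor is 2.

*Proof.* Choose a maximum-weight packing for each value of $Y$, and let $x_i$ be the probability that it contains $i$. Then $x$ satisfies the hypothesis of Lemma 3. The integral of $Y_i$ over an event of probability $x_i$ is at most $\varphi_i(x_i)$. Hence
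$$\mathbb E\,M_O(Y)\le\sum_i\varphi_i(x_i)\le2\,\mathbb E\,M_O(X).$$
Now apply Lemma 1 and $\bar W_s\le\mathbb E\,R_O(X)$. ∎

### B. Optimality of Round Robin

**Theorem 2.** Let $G$ have $n$ tasks, width at most $k$, and i.i.d. execution times. On every platform and under every order,
$$\mathbb E\,R_O\ge\mathbb E\,M_{n,k}.$$
In particular, round robin is an optimal order for $G_{k,\ell}$, whatever the common distribution.

*Proof.* By Dilworth's theorem, the tasks can be partitioned into at most $k$ chains. Redefine $r(i)$ as the position of the next task in the chain of $i$, or $n+1$ if there is none. This only enlarges windows, so the new maximum packing weight is still at most $R_O$.

**Exchange step.** Suppose that $i<j$ and $r(i)>r(j)$. We show that exchanging $r(i)$ and $r(j)$ does not increase the expected maximum packing weight. Both windows contain $j$ before and after the exchange, so no packing uses both tasks.

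Condition on the times of all other tasks. Among packings of those other tasks, let

- $N$ be the largest weight,
- $A_t$ be the largest weight with all windows in $\{1,\dots,t-1\}$, and
- $B_t$ be the largest weight with all windows in $\{t,\dots,n\}$.

Then $A_i\le A_j$ and $B_{r(i)}\le B_{r(j)}$. Put
$$g(p,q)=\mathbb E\max\{N,\ p+X_i,\ q+X_j\}.$$
This function is convex. It is also symmetric, because $X_i$ and $X_j$ are i.i.d.

The conditional expectation is $g(p,q)$ before the exchange and $g(p',q')$ after it, where
$$(p,q)=(A_i+B_{r(i)},\,A_j+B_{r(j)}),\qquad (p',q')=(A_i+B_{r(j)},\,A_j+B_{r(i)}).$$
The two pairs have the same sum, and $p\le p'\le q$. So $(p',q')$ is a convex combination of $(p,q)$ and $(q,p)$, which gives $g(p',q')\le g(p,q)$.

**Final configuration.** Each exchange strictly increases $\sum_i i\,r(i)$. After finitely many exchanges, $r$ is therefore nondecreasing, and its multiset of values is unchanged.

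These values include every position except the first of each chain. If $i+k\le n$, at least $i$ of them are thus at most $i+k$, and so $r(i)\le i+k$. If $i+k>n$, this inequality is trivial. Hence every set with pairwise differences at least $k$ is a packing, and the final maximum is at least $M_{n,k}$. ∎

### C. The Square-Root Law

For bounded execution times, a factor of two cannot separate the average from the WCRT. A finer estimate comes from solving recursion (1) when the time saved by each task is exponentially distributed.

Fix $k\ge2$ and $w,\lambda>0$. Put $a=\lambda w$ and
$$Z(a)=\sum_{j=0}^{k-1}\binom{k-1}{j}\frac{a^j}{j!},\qquad \eta=\frac{Z'(a)}{(k-1)Z(a)} .$$
Let $D_1,D_2,\dots$ be independent exponential variables of rate $\lambda$. For $j\ge1$, consider
$$T_j=\max\{T_{j-1},\,T_{j-k}+w-D_j\},\qquad u_j=w-(T_{j-1}-T_{j-k}).$$
Equivalently,
$$T_j=T_{j-k}+w-\min\{u_j,D_j\}. \tag{3}$$

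**Lemma 4 (Stationary Progress).** There are random initial values $-w\le T_{1-k}\le\dots\le T_0=0$, independent of the $D_j$, with the following properties.

1. $\mathbb E\,T_n=(1-\eta)\,nw/k$ for every $n\ge0$.
2. $\dfrac{\sqrt{ak}-a-1}{a(k-1)}\le\eta\le\dfrac1{\sqrt{ak}}$.
3. For fixed $\lambda$, $w$ and $0<\theta<w$, there is $c>0$ such that $\Pr(u_j>\theta)=O(e^{-c\sqrt k})$, uniformly in $j\ge1$.

**Theorem 3.** Let the $X_v$ be independent and uniform on $[b_v,w_v]$, and let $0<\beta\le1$.

**(a)** Suppose $b_v\ge(1-\beta)w_v$ for all $v$. If $G$ contains $k$ disjoint chains with total WCET $kL_k$, then on every platform and under every order,
$$\mathbb E\,R_O\ge\big(1-\sqrt{2\beta/k}\big)L_k .$$

**(b)** Suppose every interval is $[(1-\beta)w,w]$ and $G$ has width at most $k$. Then on every platform and under every order,
$$\mathbb E\,R_O\ge\big(1-\sqrt{\beta/k}\big)\frac{nw}k .$$

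**(c)** Take $G_{k,\ell}$ with the intervals of (b). Fix $\beta$, and let $k\to\infty$ with $\ell/\sqrt k\to\infty$. Then
$$\min_O\mathbb E\,R_O=\Big(1-(1+o(1))\sqrt{\beta/k}\Big)\ell w .$$
The minimum is attained by round robin, whose WCRT is $\ell w$. Work-conserving scheduling has the same WCRT and average response time $(1-\beta/2+o(1))\,\ell w$.

*Proof.* **(a)** Apply Lemma 3 with $x_v=1/k$ on the chains and $x_v=0$ elsewhere. Choose
$$\delta=\min\Big\{1,\sqrt{\tfrac{2}{\beta k}}\Big\},\qquad\gamma=\frac{k\delta}{1+(k-1)\delta}.$$
The argument of $C_v$ in Lemma 3 is then $\delta$, and $C_v(\delta)\ge(1-\beta\delta/2)w_v$. Hence $\mathbb E\,R_O\ge\gamma(1-\beta\delta/2)L_k$.

- If $\delta<1$, we use $1-\gamma\le1/(k\delta)$. The relative loss is at most $1/(k\delta)+\beta\delta/2=\sqrt{2\beta/k}$.
- If $\delta=1$, then $\gamma=1$ and $\beta k\le2$. The relative loss is at most $\beta/2\le\sqrt{2\beta/k}$.

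**(b)** For $k=1$, the claim follows from $\beta/2\le\sqrt\beta$. Let $k\ge2$, and write
$$X_j=w-\beta w\,(1-e^{-\zeta_j}),$$
where the $\zeta_j$ are independent standard exponential variables.

Put $D_j=\beta w\zeta_j$, so that $a=1/\beta$ and $X_j\ge w-D_j$. Comparing the two recursions gives $M_{j,k}\ge T_j$ by induction. The claim follows from Theorem 2 and parts 1 and 2 of Lemma 4.

**(c)** Part (b) gives the lower bound, and Theorem 2 gives optimality of round robin. For the upper bound, scale $w$ to a fixed value, fix $0<\varepsilon<1$, and put
$$D_j=(1-\varepsilon)\beta w\zeta_j,\qquad\theta=(1-\varepsilon)\varepsilon\beta w,\qquad a=\frac1{(1-\varepsilon)\beta}.$$
Since $1-e^{-\zeta}\ge(1-\varepsilon)\min\{\zeta,\varepsilon\}$, we have $X_j\le w-\min\{D_j,\theta\}$. There are two cases.

- If $u_j\le\theta$, then (3) gives $T_{j-k}+X_j\le T_j$.
- If $u_j>\theta$, we still have $T_{j-k}+X_j\le T_j+w$.

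The initial values are at least $-w$, so induction on (1) yields
$$M_{j,k}\le T_j+w+w\cdot\#\{1\le i\le j:\ u_i>\theta\}.$$
Taking expectations at $j=k\ell$ and using Lemma 4,
$$\frac{\mathbb E\,M_{k\ell,k}}{\ell w}\le1-\eta+\frac1\ell+O\big(ke^{-c\sqrt k}\big)=1-(1+o(1))\sqrt{\frac{(1-\varepsilon)\beta}{k}} .$$
As $\varepsilon$ is arbitrary, the formula follows. When all times equal $w$, we have $M_{k\ell,k}=\ell w$, which is the WCRT.

Under work-conserving scheduling, the response time is the maximum of $k$ sums. Each has mean $(1-\beta/2)\ell w$ and largest value $\ell w$. By Hoeffding's lemma, the expected maximum exceeds this mean by at most $\beta w\sqrt{\ell\ln k/2}=o(\ell w)$. ∎

## VI. Constraint Strategy Design

The two methods in [1] derive constraints from WCETs alone, and this can be far from optimal on average.

For example, take $G_{k,k}$ with all WCETs equal to 1, and number its tasks level by level. The all-WCETs trace then gives round robin. Let the $c$-th task of path $c$ always take time 1. Let every other task take time 1 with probability $\varepsilon$, and time 0 otherwise. The $k$ certain tasks form a packing, so the response time is $k$. Giving them budget 1 and all others budget 0 produces an order with average at most $1+k^2\varepsilon$.

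We now choose the allocation and the order together. Assume that each $X_{v,s}$ has a finite distribution, given explicitly by rational numbers. A *mode* of task $v$ is a pair $(s,z)$, where $s$ is an eligible type and $z$ is either 0 or a possible value of $X_{v,s}$. Its cost is
$$c_v(s,z)=\mathbb E(X_{v,s}-z)^++\mathbb E X_{v,s}/m_s .$$
By Lemmas 1 and 2, any types $s_v$ and budgets $z_v\ge0$ give constraints with
$$\mathbb E\,R_{O(z)}\le L(z)+\sum_vc_v(s_v,z_v). \tag{4}$$

**Algorithm 1 (Constraints from Distributions).**

1. Choose a probability vector on the modes of each task $v$, with mean budget $\bar z_v$ and mean cost $\bar c_v$, so as to minimize $t$ subject to
$$L(\bar z)\le2t,\qquad L(\bar z)+\sum_v\bar c_v\le(\tau+2)t .$$
With the usual start-time variables for $L(\bar z)$, this is a linear program.
2. If each task has only one eligible type, return $O(\bar z)$.
3. Otherwise, sort the modes of each task by budget. For $\alpha\in[0,1)$, give each task its first mode at which the cumulative probability exceeds $\alpha$.
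4. Among the polynomially many outcomes, choose one that minimizes the right side of (4). Return its types and its order $O(z)$.

**Theorem 4.** For independent, explicitly given finite distributions, let $R^*$ be the least average response time of DDE over all allocations and orders. Algorithm 1 runs in polynomial time, and its constraints have average response time at most

- $(\tau+2)R^*$ if each task has one eligible type, and in particular $3R^*$ on identical processors;
- $2\omega R^*$ otherwise, where $\omega>1$ solves $\omega-\ln\omega=1+\tau/2$.

Here $2\omega=\tau+O(\log\tau)$. It is below 6.30 for two types and below 9.02 for four.

*Proof.* We first show that $t\le R^*$. Take an optimal allocation and its minimizer $z$ in (2). We may assume that no $z_v$ exceeds the largest value of $X_v$.

The cost is affine in the budget between consecutive modes. So a mixture of at most two modes reproduces $z_v$ and its cost. Theorem 1 gives
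$$L(z)\le\Lambda\le2R^*,\qquad L(z)+\sum_v\bar c_v=\Lambda+\sum_s\bar W_s\le(\tau+2)R^* .$$
Thus $t=R^*$ is feasible.

If each task has one type, convexity gives $c_v(s_v,\bar z_v)\le\bar c_v$. The first guarantee follows from (4).

Otherwise $\tau\ge2$, so $\omega>e$. Let $z_v(\alpha)$ be the budget chosen in step 3. Modes with at least this budget have total probability at least $1-\alpha$. Hence $z_v(\alpha)\le\bar z_v/(1-\alpha)$, and
$$L(z(\alpha))\le\frac{L(\bar z)}{1-\alpha}.$$
The cost chosen for $v$ is nonnegative, and its integral over $\alpha\in[0,1)$ is $\bar c_v$. Averaging the right side of (4) over $\alpha\in[0,1-1/\omega]$ therefore gives at most
$$\frac{\omega}{\omega-1}\Big(L(\bar z)\ln\omega+\sum_v\bar c_v\Big)\le\frac{\omega}{\omega-1}\big((\tau+2)+2(\ln\omega-1)\big)t=2\omega t .$$
The best outcome is no worse than this average. ∎

The output is an ordinary pair of DDE constraints. It is therefore free of timing anomalies, and one simulation gives its exact WCRT [1]. That WCRT may be larger than under constraints designed for the worst case.

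## VII. Evaluation

The figures below are computed from Theorem 3(b); no simulations were run.

In the generator of [1], 80% of the tasks have a WCET between 10 and 30 times their best-case time. We take the ratio 20, so $\beta=0.95$, and consider $G_{k,\ell}$ with uniform times as $\ell\to\infty$. Work-conserving scheduling then averages $0.525\,\ell w$.

| Chains and processors $k$ | 8 | 16 | 64 | 256 | limit |
|---|---|---|---|---|---|
| Best DDE average divided by $\ell w$, at least | 0.655 | 0.756 | 0.878 | 0.939 | 1 |
| Increase over work-conserving, at least | 24% | 44% | 67% | 78% | 90% |

The largest platform in [1] has 16 instances. On a platform of that size, long parallel chains cost at least 44% under every order. This does not contradict the measured 4.2%, which concerns small random graphs. It shows that the small overhead does not extend to all workloads.

## VIII. Related Work

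Anomaly-free dynamic schedulers for identical processors were given by Voudouris et al. [13] and Chen et al. [14]. Zhu et al. treat heterogeneous systems [1] and cause-effect chains [15].

In stochastic project scheduling, a fixed start order is called a job-based or activity-based policy. These policies and their relatives have been optimized by branch and bound and by heuristics [16]–[18]. We know of no earlier constant-factor approximation for the expected makespan of the best such policy on arbitrary DAGs.

The quantity $\Lambda$ is due to Meilijson and Nádas [3]. Corollary 1 bounds a correlation gap in the sense of Agrawal et al. [19]. The load term in Lemma 1 follows the arguments of Graham [2] and Jaffe [4].

The selection rule in Lemma 3 comes from Alaei [5] and, for reusable resources, Dickerson et al. [6]. Faw et al. [7] study the online version of $M_{n,k}$, where the constant 1/2 also appears. The new step is to connect this selection problem to start orders and to match it with the budget order.

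The exchange in Theorem 2 resembles Kingman's argument that first-come-first-served minimizes the variance of waiting times [8]. Up to sign, $M_{n,k}$ is the ground-state energy of hard rods in a random potential, a model studied by Fonk and Hilhorst [9]. Stationary laws of product form are also familiar from mass transport [10]. The formula in Lemma 4 may be known in those settings, and no priority is claimed for it.

The rounding in Algorithm 1 follows Skutella's work on time-cost tradeoffs [11]. For deterministic times on τ types, Chen [12] recently used threshold averaging to obtain a ratio of τ + O(log τ). Theorem 4 reaches the same asymptotic form for random times, measured against the best DDE.

## IX. Conclusion

With independent execution times and ample processors, the best start order has an average response time within a tight factor of two of the correlated length. The same quantity leads to constraints with a proven average-case guarantee. On many long parallel chains with identical uniform times, even the best order approaches a static timetable, at the exact rate $\sqrt{\beta/k}$.

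These results concern DDE and do not cover every anomaly-free scheduler. It remains open whether the factor $\sqrt2$ in Theorem 3(a) can be removed for unequal intervals.

## Appendix

**Proof of Lemma 1.** If $i<j$ lie in one packing, then $S_j\ge S_{r(i)}\ge S_i+X_i$. The tasks of a packing thus run one after another, so $R_O\ge M_O$.

For the upper bound, let $t_j$ be the maximum of $S_{j-1}$ and the finish times of the predecessors of $j$. Put $d_j=S_j-t_j$. The intervals $[t_j,S_j)$ are disjoint, and throughout $[t_j,S_j)$ all instances of the type of $j$ are busy. Hence $\sum_jd_j\le\sum_sW_s(X)$. On an ample platform every $d_j$ is zero, because a ready task and the running tasks form an antichain.

Let $K_j$ be the largest weight of a packing with all windows in $\{1,\dots,j-1\}$. Then $K_{j-1}\le K_j$, and $K_i+X_i\le K_j$ whenever $r(i)\le j$. Every predecessor $i$ of $j$ has $r(i)\le j$. Induction therefore gives
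$$S_j\le K_j+d_1+\dots+d_j .$$
Finally, $K_j+X_j\le K_{n+1}=M_O$, so $R_O\le M_O+\sum_jd_j$. ∎

**Proof of Lemma 2.** Every edge $(u,v)$ satisfies $e_v\ge e_u+z_u$, so the order is legal. If $i<j$ are consecutive members of a packing, then $e_j\ge e_{r(i)}\ge e_i+z_i$. The last member $j$ satisfies $e_j+z_j\le L(z)$. Thus every packing has $z$-weight at most $L(z)$. Now use $X_v\le z_v+(X_v-z_v)^+$. ∎

**Proof of Lemma 3.** Write $X_i=F_i^{-1}(U_i)$ with independent $U_i$ uniform on $[0,1]$. We scan the tasks in order and build a packing that contains each $i$ with probability exactly $\gamma x_i$. Tasks with $x_i=0$ are skipped.

Call $i$ *free* if no previously selected window contains it. This event depends only on $U_1,\dots,U_{i-1}$. Selected windows are disjoint, so by induction its probability is
$$f_i=1-\sum_{j<i:\ i\in I_j}\gamma x_j\ \ge\ 1-\gamma+\gamma x_i\ \ge\ \gamma x_i .$$
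Select $i$ if it is free and $U_i>1-\gamma x_i/f_i$. This happens with probability $\gamma x_i$, and the expected contribution of $i$ is
$$f_i\,\varphi_i(\gamma x_i/f_i)=\gamma x_i\,C_i(\gamma x_i/f_i).$$
The first claim follows because $C_i$ is nonincreasing. For the second, take $\gamma=1/2$ and note that $x_i/(1+x_i)\le x_i$. ∎

**Proof of Lemma 4.** Put $y_j=T_j-T_{j-1}$. Then
$$u_j=w-(y_{j-k+1}+\dots+y_{j-1}),\qquad y_j=(u_j-D_j)^+ .$$

*Stationarity.* Let $\nu$ be the measure on $[0,\infty)$ consisting of a unit atom at 0 plus $\lambda$ times Lebesgue measure. Given the past and $u_j=u\ge0$, the increment $y_j$ has law $e^{-\lambda(u-y)}\nu(dy)$ on $[0,u]$.

Summing over the possible sets of nonzero coordinates gives
$$\nu^{\otimes(k-1)}\Big\{\sum_iy_i\le t\Big\}=Z(\lambda t). \tag{5}$$
Let $\pi$ be the restriction of $\nu^{\otimes(k-1)}$ to $\{\sum_iy_i\le w\}$, divided by $Z(a)$.

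Suppose that $k-1$ consecutive increments have law $\pi$. Together with the next increment, they have law
$$Z(a)^{-1}\,e^{-\lambda(w-\sum_iy_i)}\,\mathbf 1\Big\{\sum_iy_i\le w\Big\}\ \nu^{\otimes k}(dy),$$
where the sums now run over all $k$ coordinates. This law is symmetric, so its last $k-1$ coordinates again have law $\pi$. Drawing $(y_{2-k},\dots,y_0)$ from $\pi$ therefore makes the increments stationary.

*Part 1.* Let $J$ be the number of nonzero coordinates under $\pi$. Its probabilities are proportional to $q_j=\binom{k-1}ja^j/j!$, and its mean is
$$h(a)=aZ'(a)/Z(a)=a(k-1)\eta .$$
Since $D_j$ is exponential and independent of $u_j$,
$$\mathbb E\min\{u_j,D_j\}=\frac{\mathbb E(1-e^{-\lambda u_j})}\lambda=\frac{\Pr(y_j>0)}\lambda=\frac{h(a)}{\lambda(k-1)}=w\eta .$$
In particular, $0\le\eta\le1$. By (3) and stationarity, $k\,\mathbb Ey_j=w(1-\eta)$. Summing over $j$ proves part 1.

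*Part 2.* With $q_k=0$, we have
$$(j+1)^2q_{j+1}=a(k-1-j)\,q_j,\qquad0\le j\le k-1. \tag{6}$$
Summing (6) gives $\mathbb EJ^2=a(k-1-h)$. Since $h^2\le\mathbb EJ^2$, substituting $h=a(k-1)\eta$ yields
$$a(k-1)\eta^2+a\eta\le1 .$$
As $\eta^2\le\eta$, it follows that $ak\eta^2\le1$.

For the lower bound, divide (6) by $j+1$ before summing, and apply Jensen's inequality:
$$h=a\Big(\mathbb E\frac{k}{J+1}-1\Big)\ge a\Big(\frac k{h+1}-1\Big).$$
Thus $(h+a)(h+1)\ge ak$, and so
$$h(a)\ge\sqrt{ak}-a-1. \tag{7}$$
This proves part 2.

*Part 3.* Put $a'=\lambda(w-\theta)>0$. By (5), $\Pr(u_j>\theta)\le Z(a')/Z(a)$. Inequality (7) holds for every positive argument, so
$$\ln\frac{Z(a)}{Z(a')}=\int_{a'}^a\frac{h(t)}t\,dt\ \ge\ 2\sqrt k\,\big(\sqrt a-\sqrt{a'}\big)-(a-a')-\ln\frac a{a'} .$$
This proves part 3 with $c=2(\sqrt a-\sqrt{a'})$. ∎

## References

[1] Y. Zhu et al., "A timing-anomaly free dynamic scheduling on heterogeneous systems," arXiv:2601.20445, 2026.

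[2] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM J. Appl. Math.*, vol. 17, 1969.

[3] I. Meilijson and A. Nádas, "Convex majorization with an application to the length of critical paths," *J. Appl. Probab.*, vol. 16, 1979.

[4] J. M. Jaffe, "Bounds on the scheduling of typed task systems," *SIAM J. Comput.*, vol. 9, 1980.

[5] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, vol. 43, 2014.

[6] J. P. Dickerson, K. A. Sankararaman, A. Srinivasan, and P. Xu, "Allocation problems in ride-sharing platforms: Online matching with offline reusable resources," *AAAI*, 2018.

[7] M. Faw, O. Papadigenopoulos, C. Caramanis, and S. Shakkottai, "Learning to maximize welfare with a reusable resource," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, 2022.

[8] J. F. C. Kingman, "The effect of queue discipline on waiting time variance," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

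[9] Y. Fonk and H. J. Hilhorst, *J. Stat. Phys.*, vol. 49, 1987.

[10] M. R. Evans, S. N. Majumdar, and R. K. P. Zia, "Factorized steady states in mass transport models," *J. Phys. A*, vol. 37, 2004.

[11] M. Skutella, "Approximation algorithms for the discrete time-cost tradeoff problem," *Math. Oper. Res.*, vol. 23, 1998.

[12] C.-Y. Chen, "Approximation algorithms for scheduling task graphs on CPU/GPU platforms: Sharper bounds for sequential and moldable tasks," arXiv:2612.19823, 2026.

[13] P. Voudouris, P. Stenström, and R. Pathan, "Timing-anomaly free dynamic scheduling of task-based parallel applications," *RTAS*, 2017.

[14] P. Chen, W. Liu, X. Jiang, Q. He, and N. Guan, "Timing-anomaly free dynamic scheduling of conditional DAG tasks on multi-core systems," *ACM Trans. Embed. Comput. Syst.*, vol. 18, 2019.

[15] Y. Zhu et al., "Scheduling cause-effect chains without timing anomalies in end-to-end latency," arXiv:2604.09102, 2026.

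[16] R. H. Möhring and F. Stork, "Linear preselective policies for stochastic project scheduling," *Math. Methods Oper. Res.*, vol. 52, 2000.

[17] F. Stork, *Stochastic Resource-Constrained Project Scheduling*, Ph.D. thesis, TU Berlin, 2001.

[18] F. Ballestín, "When it is worthwhile to work with the stochastic RCPSP?" *J. Sched.*, vol. 10, 2007.

[19] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Price of correlations in stochastic optimization," *Oper. Res.*, vol. 60, 2012.
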